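# A Square-Root Threshold for Condition Sets in Bayesian Network Structure Learning under the Intersection Property

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the condition sets of a constraint-based algorithm must be when faithfulness is weakened to the intersection property. This property excludes the anomaly reported for the recursive autonomy identification (RAI) algorithm on the "iris" database. Suppose that a discrete distribution on $n$ variables has the intersection property and is represented by a Bayesian network of in-degree at most $k$. Exact yes/no tests of conditional independence between two nodes, with condition sets of size at most $3k\sqrt n$, identify all such networks. For $k\ge5$ and $n\ge2500$, we construct distributions in this class, with at most 16 states per variable, that agree on every test with fewer than $\min(k\sqrt n,n)/200$ conditioning variables. Any structure representing all of them has a node with more than $n/600$ parents. Thus, for fixed $k\ge5$, the in-degree that an algorithm can guarantee falls from $\Theta(n)$ to $k$ at condition sets of size $\Theta(\sqrt n)$.

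## 1 INTRODUCTION

Constraint-based algorithms learn a Bayesian network (BN) structure from the answers to conditional independence (CI) tests. A test becomes less reliable as its order, the size of its condition set, grows. The PC algorithm [Spirtes et al., 2000] therefore starts from low orders. The RAI algorithm [Yehezkel and Lerner, 2005; 2009] also directs edges and separates ancestors from descendants in order to avoid high orders. Both rely on faithfulness, under which order $k$ suffices for structures of in-degree at most $k$.

On one of the fifteen databases studied in [Yehezkel and Lerner, 2005], RAI was less accurate than PC. In this database, "iris", the authors found three pairwise dependent variables, any two of which tested independent given the third. Three copies of a coin behave in this way. They form a BN, but violate the intersection property [Pearl, 1988], a consequence of faithfulness. This suggests a way to improve the guarantee of RAI: assume only the intersection property, and ask for a sparse structure that represents the distribution. Can condition sets remain small?

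Earlier results give positive answers under other assumptions. If a topological order is known, then tuples of $2k+1$ variables suffice without faithfulness [Wocjan et al., 2002]. Under the composition property, studied in [Chickering and Meek, 2002], a proposed parent set can be checked against one predecessor at a time, so order $k$ suffices. Other relaxations of faithfulness bound the number of variables needed to expose a dependence [Marx et al., 2021; Lee et al., 2026]. Without such assumptions one can search over all node orders [Raskutti and Uhler, 2018], using tests of order up to $n-2$. Limits of CI testing have been studied for faithful models, in terms of both order [Wienöbst and Liśkiewicz, 2020; Kocaoglu, 2023; Korhonen et al., 2024] and number of tests [Franquesa Monés et al., 2026]. For fixed $k$ and the intersection property alone, we know of no earlier sublinear upper bound on the order, and of no lower bound that grows with $n$.

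We prove that for $k\ge5$ the required order is $\Theta(\min(k\sqrt n,n))$. The lower bound allows unlimited computation and any number of tests. It holds even if the output may have $n/600$ parents per node. Hence no rule for directing edges or decomposing the structure can extend RAI to this class while keeping its condition sets small. Section 2 gives definitions, Section 3 presents the lower bound, Section 4 proves the matching upper bound, and Section 5 discusses the results.

## 2 PRELIMINARIES

Let $P$ be a distribution on a set $\mathbf V$ of $n$ variables with finitely many states. We write $\mathbf X\perp\mathbf Y\mid\mathbf S$ for CI between disjoint sets, and denote unions by juxtaposition. Every distribution obeys symmetry, decomposition, weak union and contraction [Pearl, 1988]. For a directed acyclic graph (DAG) $K$, $\mathbf{Pa}(X,K)$ is the set of parents of $X$. The in-degree of $K$ is the largest size of a parent set. Given a topological order, $\mathbf{Pre}(X)$ is the set of nodes preceding $X$.

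**Definition 1:** A DAG $K$ is an *I-map* of $P$ if every d-separation in $K$ is a CI of $P$.

Equivalently, $P$ factorizes according to $K$. It is also equivalent that each $X$ be independent of its other predecessors given its parents [Lauritzen, 1996]. By weak union, an I-map obeys the following *parent rule*: if $Y\in\mathbf{Pre}(X)$ is dependent on $X$ given $\mathbf{Pre}(X)\setminus Y$, then $Y$ is a parent of $X$.

**Definition 2:** A *test* asks whether $X\perp Y\mid\mathbf S$ for two nodes $X,Y$, and receives the correct yes/no answer. Its *order* is $|\mathbf S|$. An *algorithm of order $s$* returns a DAG and accesses $P$ only through tests of order at most $s$.

**Definition 3:** $P$ has the *intersection property* if $\mathbf X\perp\mathbf Z\mid\mathbf{SY}$ and $\mathbf Y\perp\mathbf Z\mid\mathbf{SX}$ together imply $\mathbf{XY}\perp\mathbf Z\mid\mathbf S$.

Strictly positive distributions have this property [Pearl, 1988]. It is enough to check it for single nodes $X,Y,Z$. Indeed, the nodes of $\mathbf Z$ can be treated in turn, with the earlier ones moved into $\mathbf S$, and the conclusions combined by contraction. Then use induction on $|\mathbf X|+|\mathbf Y|$. If, say, $\mathbf X$ splits into non-empty parts $\mathbf X_1,\mathbf X_2$, the property for $\mathbf X_1,\mathbf Y$ given $\mathbf{SX}_2$ yields $\mathbf Y\perp Z\mid\mathbf{SX}_2$. The property for $\mathbf X_2,\mathbf Y$ given $\mathbf S$ then yields $\mathbf Y\perp Z\mid\mathbf S$, and contraction finishes the step.

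**Definition 4:** The *product* $P\otimes Q$ draws independent samples from $P$ and $Q$ and gives each node the pair of its two values. A node that does not appear in a factor has a single state in that factor.

Conditional mutual information is additive over a product. Hence a CI holds in $P\otimes Q$ exactly when it holds in both factors, and the I-maps of the product are the common I-maps of its factors. This device is taken from [Geiger and Pearl, 1993].

We also use the theorem that every DAG has a strictly positive binary distribution that is faithful to it, meaning that its CIs are exactly the d-separations [Meek, 1995]. A *coin* is a uniform bit, and sums of bits are taken modulo 2.

## 3 HIDING THE ANCESTRAL ORDER

The construction has two identical modules. Each contains a chain that can add up many bits, and each has a forward and a backward mode. The total follows its addends in the forward mode and may precede them in the backward mode. The total of each module is an ancestor of the addends of the other, so the two cannot both run forward.

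In each distribution one module computes a sum, and this module runs forward. We multiply by a strictly positive *mask* that factorizes in either mode. The mask shows all the low order dependencies of the sum, and so conceals which module computes it. It also removes every violation of the intersection property caused by the chain.

### 3.1 THE CONSTRUCTION

Fix $k\ge5$ and $n\ge2500$. Let $t$ be the largest even integer with $51t^2\le n$, and put

$$b=\min(\lfloor k/2\rfloor-1,\ t),\qquad m=bt,\qquad L=\lfloor t/b\rfloor,\qquad N=mL.$$

A module has $N$ *sources* $u_{ij}$ and $N$ nodes $v_{ij}$, where $1\le i\le m$ is the *row* and $1\le j\le L$. The *row edges* are $u_{ij}\to v_{ij}$ and $v_{i,j-1}\to v_{ij}$. The last node of row $i$ is the *addend* $a_i=v_{iL}$. The addends are divided into $t$ blocks of size $b$. The module also has *partial sums* $q_1,\dots,q_{m-1}$, a *total* $\tau=q_m$, and *relays* $r_1,\dots,r_{m-1}$.

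Fix a multigraph $\Gamma$ on the sources, with $20N$ edges, in which any two disjoint sets of at least $N/6$ sources are joined by an edge. It exists because $20N$ independent uniform edges fail to have this property with probability at most $3^N(1-1/18)^{20N}<1$.

Finally, the module has three sequences of nodes, each listed in an arbitrary order: a node $w$ for each pair of distinct blocks, a node $e$ for each edge of $\Gamma$, and a node $f$ for each source. Their last nodes are $w_*,e_*,f_*$.

**Table 1.** Parents in a module. A prime marks the other module. Nodes whose indices are out of range are omitted.

| Node | Both modes | Forward only | Backward only |
|---|---|---|---|
| $u_{ij}$ | none | | |
| $v_{ij}$ | $u_{ij},\ v_{i,j-1},\ f'_*$ | | |
| $q_i$, $i<m$ | $f'_*$ | $q_{i-1},\ a_i$ | $q_{i+1},\ a_{i+1},\ r_i,\ r_{i+1}$ |
| $\tau$ | $e_*$ | $q_{m-1},\ a_m$ | |
| $r_i$ | $w_*,\ a_i$ | $q_{i-1},\ q_i$ | $r_{i-1}$ |
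| $w$ | preceding $w$, $\tau$, the addends of its two blocks | | |
| $e$ | preceding $e$, the two ends of its edge | | |
| $f$ | preceding $f$, $\tau$, its source | | |

Let $G$ have the first module forward and the second backward, as specified in Table 1. Let $G'$ have the opposite modes.

**The sums.** A *selection* $\alpha$ consists of a module, a set of more than $m/2$ of its rows, and one source in each of these rows. The directed path of row edges from a selected source to its addend is a *branch*.

In the binary distribution $P_\alpha$, the selected sources are independent coins. Each later node of a branch copies its predecessor, with an independent error of probability $1/3$. In the selected module, $q_i=a_1+\dots+a_i$ for $1\le i\le m$. All remaining nodes equal 0.

**The mask.** We use three kinds of strictly positive binary distributions.

1. $F_1$ is faithful to the DAG on one module consisting of the row edges and the edges $q_{i-1}\to r_i$, $a_i\to r_i$ and $r_i\to q_i$, for $i<m$.

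2. $F_2$ is chosen from the following family on one module. The nodes $u,v$ have arbitrary probability tables along the row edges. The node $q_1$ is an independent coin. For $2\le i\le m$, the *increment* $q_i+q_{i-1}$ is drawn from an arbitrary table $c_i(\cdot\mid a_i)$. Each $w$ has an arbitrary table given its parents in Table 1, and each relay has an arbitrary table given $w_*$.

3. $F_3$ is faithful to the DAG $\Phi$ on both modules consisting of all edges incident to an $e$ node or an $f$ node.

We choose $F_2$ to be strictly positive and to have every dependence that occurs in any member of its family. This is possible by the polynomial argument of [Meek, 1995]. A CI is the vanishing of finitely many polynomials in the table entries. If it fails in some member, even one with zero entries, then one of these polynomials is non-zero. Some interior point of the parameter cube avoids the zeros of all the finitely many non-zero polynomials that arise.

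With $F_1',F_2'$ denoting copies on the second module, put

$$F=F_1\otimes F_2\otimes F_1'\otimes F_2'\otimes F_3,\qquad Q_\alpha=P_\alpha\otimes F.$$

### 3.2 SIZE, SPARSITY & FACTORIZATION

**Size.** Both $m$ and $N$ are even, $m\le N$, and $t^2/2<N\le t^2$. A module has at most $25N+t^2/2$ nodes, so the two have at most $51t^2\le n$. We add isolated constant nodes to reach $n$. A node carries at most four bits, hence has at most 16 states. Since $t\ge\sqrt{n/51}-2\ge\sqrt n/10$ and $\lfloor k/2\rfloor-1\ge k/5$,

$$\frac m2\ge\frac{\min(k\sqrt n,\,n)}{200},\qquad \frac N3>\frac n{600}.\tag{1}$$

**Sparsity.** A $w$ node has at most $2b+2\le k$ parents, and any other node has at most five. A topological order of $G$, with each group in its natural order unless written out, is

$$u,\ u',\ e,\ e',\ \tau',\ f',\ v,\ (q_1,\dots,q_m),\ w,\ r,\ f,\ v',\ w',\ r',\ (q'_{m-1},\dots,q'_1).$$

Thus $G$, and by symmetry $G'$, is a DAG of in-degree at most $k$.

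**Factorization.** Both $G$ and $G'$ are I-maps of $F$. For $F_3$, this holds because both contain $\Phi$. For $F_2$, the conditional distribution of $q_1,\dots,q_m$ given the rows is

$$\tfrac12\prod_{i=2}^m c_i(q_i+q_{i-1}\mid a_i).$$

It can be generated forward from a coin $q_1$ or backward from a coin $q_m$. For $F_1$, the forward and backward factorizations follow, respectively, from

$$p(r_i\mid q_{i-1},a_i)\,p(q_i\mid r_i)=p(q_i\mid q_{i-1},a_i)\,p(r_i\mid q_{i-1},a_i,q_i),$$

$$p(q_i\mid r_i)\,p(r_{i+1}\mid q_i,a_{i+1})=p(r_{i+1}\mid r_i,a_{i+1})\,p(q_i\mid r_i,r_{i+1},a_{i+1}).$$

The distribution $P_\alpha$ factorizes when its module is forward. Hence every $Q_\alpha$ has $G$ or $G'$ as an I-map.

### 3.3 CORRECTNESS

**Proposition 1:** Let $k\ge5$ and $n\ge2500$. Each $Q_\alpha$ has $n$ variables, at most 16 states per variable, and an I-map of in-degree at most $k$. Moreover:

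(i) all the $Q_\alpha$ give the same answer to every test of order less than $\min(k\sqrt n,n)/200$;

(ii) every $Q_\alpha$ has the intersection property;

(iii) every DAG that is an I-map of all the $Q_\alpha$ has in-degree greater than $n/600$.

Consequently, a deterministic algorithm of order less than $\min(k\sqrt n,n)/200$ that returns an I-map of each $Q_\alpha$ returns a DAG of in-degree greater than $n/600$ on all of them.

**Proof:** The first assertion was proved in Section 3.2. We begin by describing the dependencies of a sum that the mask can miss.

**Lemma 1:** Suppose that $X\perp Y\mid\mathbf S$ holds in $F$ and fails in $P_\alpha$. Then $X$ and $Y$ do not lie in the same branch, and $\mathbf SXY$ contains $\tau$, contains none of $q_1,\dots,q_{m-1}$, and meets every branch.

*Proof.* The branches, the edges $a_i\to q_i$ of the selected rows, and the chain $q_1\to\dots\to q_m$ form a tree. This tree is an I-map of $P_\alpha$ on its nodes, and all other nodes are constant. Thus $X$ and $Y$ lie in the tree, and the path between them is open given $\mathbf S$. If they were in the same branch, this path would also be open in the DAG of $F_1$, contrary to the hypothesis.

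In the following cases we seek a member of the family of $F_2$ in which $X$ and $Y$ are dependent given $\mathbf S$. Such a member also contradicts the hypothesis.

We start each time from a default member. If $X$ lies in a branch, make it a coin and copy it without error down to the addend. Do the same for $Y$, with an independent coin. None of these copies is in $\mathbf S$, since the tree path is open. Set all other nodes $u,v,w,r$ to 0, and let all increments be independent coins. We use two modifications.

- To *tie* $(g,h]$ is to set the increment $q_i+q_{i-1}$ equal to $a_i$ for $g<i\le h$. Then $q_g$ is a coin independent of the rows. The $q$ nodes with indices outside $[g,h]$ are further independent coins.
- To *reveal* the sum of two nodes among $a_1,\dots,a_m,\tau$ is to let a common child $w$ compute this sum, and to let all later $w$ nodes and all relays copy it. Any two of these nodes have such a child.

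Up to exchanging $X$ and $Y$, there are three cases.

*Case 1: $X=q_i$ and $Y=q_j$, with $i<j$.* No $q$ node between them is in $\mathbf S$. Tie $(i,j]$. Then $X=Y$ is a coin independent of $\mathbf S$, so they are dependent.

*Case 2: $X$ is in the branch of row $i$, and $Y=q_j$ with $j<i$.* The path has the collider $q_i$. Thus $q_l\in\mathbf S$ for some $l\ge i$, while $q_{j+1},\dots,q_{i-1}\notin\mathbf S$. Tie $(j,l]$. Then $X,Y$ are independent coins, and $\mathbf S$ discloses exactly $X+Y$ about them. They are dependent given $\mathbf S$.

*Case 3: $X$ is in the branch of row $i$, and either $Y=q_j$ with $j\ge i$, or $Y$ is in the branch of a row $j>i$.* Here $q_i,\dots,q_{j-1}\notin\mathbf S$. If $Y=q_j$, put $l=j$. Otherwise the path has the collider $q_j$, and we let $l\ge j$ be the least index with $q_l\in\mathbf S$.

(a) Suppose that $q_g\in\mathbf S$ for some $g<i$. Tie $(g,l]$. If $Y=q_j$, then $q_g=X+Y$. Otherwise $q_g+q_l=X+Y$. In both situations $X,Y$ are independent coins about which $\mathbf S$ discloses exactly their sum.

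(b) Suppose that $\mathbf S$ contains a relay. Each of the following choices again makes $X,Y$ independent coins about which $\mathbf S$ discloses exactly their sum.

- If $Y$ is in a branch, reveal $a_i+a_j$.
- If $Y=q_j$ and no later $q$ node is in $\mathbf S$, tie $(j,m]$ and reveal $a_i+\tau$. Here $\tau=Y$.
- If $Y=q_j$ and $h>j$ is the least index with $q_h\in\mathbf S$, there is $g\in(j,h]$ with $a_g\notin\mathbf S$. Otherwise $Y$ would be a function of $\mathbf S$ in $P_\alpha$, and so independent of $X$ given $\mathbf S$. Make $a_g$ a further independent coin, tie $(j,h]$, and reveal $a_i+a_g$. Apart from constants and unrelated coins, $\mathbf S$ then shows only $X+a_g$ and $Y+a_g$.

(c) Suppose that neither (a) nor (b) applies and that $l<m$. In the DAG of $F_1$, follow the directed path from $X$ through $a_i,r_i,q_i,r_{i+1},\dots$. If $Y=q_j$, it reaches $Y$ and avoids $\mathbf S$. Otherwise it meets the directed path from $Y$ at the collider $r_j$, whose descendant $q_l$ is in $\mathbf S$. In both situations $X$ and $Y$ are d-connected given $\mathbf S$, hence dependent in $F_1$.

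The only possibility left is Case 3 with $l=m$ and no $q_g\in\mathbf S$ for $g<i$. Then $\mathbf SXY$ contains $\tau$ and no partial sum.

If $\mathbf SXY$ missed a branch, the addend of that branch would make $\tau$ a coin independent of all the other branches in $P_\alpha$. The non-constant nodes of $\mathbf SXY$ would then split into mutually independent groups, one for $\tau$ and one for each branch met. Since $X$ and $Y$ lie in different groups, they would be independent given $\mathbf S$. Hence every branch is met. ∎

A selection has at least $m/2+1$ branches, so in Lemma 1 we have $|\mathbf S|\ge m/2$. Every test of smaller order therefore has the same answer in $Q_\alpha$ as in $F$. With (1), this proves (i).

**Lemma 2:** $Q_\alpha$ has the intersection property.

*Proof.* Let $X\perp Z\mid\mathbf SY$ and $Y\perp Z\mid\mathbf SX$ hold in $Q_\alpha$, and thus in both its factors. Since $F$ is strictly positive, it satisfies $XY\perp Z\mid\mathbf S$. Suppose that $P_\alpha$ does not. By contraction, both $X\perp Z\mid\mathbf S$ and $Y\perp Z\mid\mathbf S$ fail in $P_\alpha$. Lemma 1 applies to both statements. Thus $\mathbf SXYZ$ contains no partial sum, each of $X,Y,Z$ is $\tau$ or a branch node, and $Z$ shares a branch with neither $X$ nor $Y$.

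Let $\mathbf T$ consist of $\tau$ and the addends of the selected rows. An assignment to $\tau$ and the branches has positive probability in $P_\alpha$ exactly when its sum over $\mathbf T$ is zero.

Suppose first that $\mathbf T\not\subseteq\mathbf SXY$, or that one of $X,Y$ is outside $\mathbf T$. Given any possible value of $\mathbf S$, the support of $(X,Y)$ is then a Cartesian product. By the two premises, the conditional distribution of $Z$ is unchanged when either coordinate varies. It is therefore constant on the support, which gives $XY\perp Z\mid\mathbf S$, a contradiction.

Otherwise $X,Y\in\mathbf T\subseteq\mathbf SXY$. Then $Z\notin\mathbf T$, so $Z$ lies in a branch. The addend of this branch is neither $X$ nor $Y$, and so belongs to $\mathbf S$. It blocks the tree path from $Z$ to $X$, again a contradiction. ∎

**Lemma 3:** A common I-map $K$ of the $Q_\alpha$ has in-degree greater than $N/3$.

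*Proof.* The DAG $K$ is an I-map of $F_3$ and of every $P_\alpha$. Fix a topological order of $K$.

First suppose that, in one of the modules, at least $N/2$ sources follow the total. We adapt the fill-in argument of [Rose et al., 1976]. The subgraph of $\Gamma$ induced by the last $N/2$ sources has a component $\mathbf C$ of size at least $N/6$. Otherwise some union of its components would have size in $[N/6,N/3)$, and would have no edge to the more than $N/6$ sources in its other components.

Let $X$ be the first node of $\mathbf C$. Fewer than $N/6$ of the first $N/2$ sources have no neighbor in $\mathbf C$, so more than $N/3$ have one. Each such source $Y$ is joined to $X$ by a path in $\Gamma$ whose interior nodes follow $X$. Replacing each edge by its $e$ node gives a path in $\Phi$. Its colliders are ancestors of the total, which is in $\mathbf{Pre}(X)$, and its interior non-colliders are outside $\mathbf{Pre}(X)$. The path is therefore open given $\mathbf{Pre}(X)\setminus Y$. By the parent rule for $F_3$, $X$ has more than $N/3$ parents.

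We may now assume that in each module more than $N/2$ sources precede the total. By symmetry, let $\tau$ precede $\tau'$.

Suppose that some $v$ node or partial sum of the first module precedes $\tau'$. In $\Phi$, this node is a descendant of every $f'$ node. For each source $u'$ preceding $\tau'$, the path $u'\to f'\leftarrow\tau'$ is thus open given $\mathbf{Pre}(\tau')\setminus u'$. By the parent rule, $\tau'$ has more than $N/2$ parents.

Otherwise no $v$ node or partial sum of the first module precedes $\tau$. The sources of this module that precede $\tau$ occupy more than $m/2$ rows. Let $u$ be any one of them. Choose a selection $\alpha$ that contains $u$ and uses only such sources. In $P_\alpha$, the only non-constant nodes of $\mathbf{Pre}(\tau)$ are the selected sources, and $\tau$ is their sum plus independent noise. This noise is a sum of independent bits of probability $1/3$, so it is not uniform. Hence $\tau$ depends on $u$ given $\mathbf{Pre}(\tau)\setminus u$. By the parent rule, $\tau$ has more than $N/2$ parents. ∎

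Lemma 2 proves (ii), and Lemma 3 with (1) proves (iii). By (i), an algorithm of the stated order returns the same DAG for every $\alpha$, which gives the last assertion. ∎

## 4 A MATCHING UPPER BOUND

The construction gives every pair of addends a common child. A network with $n$ nodes of in-degree $k$ can do this for only $O(k\sqrt n)$ addends. A similar count limits every distribution with the intersection property.

Say that a DAG *passes at order $s$* if each of its d-separations $X\perp Y\mid\mathbf S$ with $|\mathbf S|\le s$ holds in $P$.

**Proposition 2:** Let $P$ have the intersection property and an I-map $G$ of in-degree at most $k$, where $k\ge1$. Put $d=\lfloor\sqrt{2k(k+1)n}\rfloor$. A DAG $K$ of in-degree at most $k$ is an I-map of $P$ if and only if it passes at order $k+d$.

**Proof:** An I-map passes at every order. Conversely, suppose that $K$ passes at order $k+d$.

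The moral graph of a DAG is the undirected graph in which each node and its parents are made a clique. Let $U$ be the union of the moral graphs of $G$ and $K$. It has at most $k(k+1)n$ edges. Call a node *heavy* if its degree in $U$ exceeds $d$, and *light* otherwise. Since $(d+1)^2>2k(k+1)n$, there are at most $d$ heavy nodes.

Repeated use of the intersection property gives, for $X\in\mathbf W$ and $\mathbf R\subseteq\mathbf W\setminus X$,

$$X\perp Y\mid\mathbf W\setminus XY\ \text{ for all }Y\in\mathbf R\quad\Longrightarrow\quad X\perp\mathbf R\mid\mathbf W\setminus X\mathbf R.\tag{2}$$

Let $\mathbf V_j$ consist of the first $j$ nodes in a topological order of $K$. We prove by downward induction on $j$ that

$$Y\perp Z\mid\mathbf V_j\setminus YZ\quad\text{whenever }Y,Z\in\mathbf V_j\text{ are distinct and non-adjacent in }U.\tag{3}$$

*Base case:* For $j=n$, (3) holds because $U$ contains the moral graph of the I-map $G$ [Lauritzen, 1996].

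*Inductive case:* Assume (3) for $j$. Let $X$ be the last node of $\mathbf V_j$, and let $\mathbf B=\mathbf{Pa}(X,K)$. Split $\mathbf V_{j-1}\setminus\mathbf B$ into its light nodes $\mathbf A$ and its heavy nodes $\mathbf H$.

Take $Y\in\mathbf A$. Let $\mathbf S$ consist of $\mathbf B$ and the $U$-neighbors of $Y$ in $\mathbf V_{j-1}$, and put $\mathbf R=\mathbf V_{j-1}\setminus\mathbf SY$. By (3) and (2), $Y\perp\mathbf R\mid\mathbf SX$. Also, $Y\perp X\mid\mathbf S$ is a d-separation in $K$ of order at most $k+d$, so it holds in $P$. Contraction and weak union give $X\perp Y\mid\mathbf V_j\setminus XY$. Since this holds for every $Y\in\mathbf A$, (2) gives $X\perp\mathbf A\mid\mathbf{BH}$.

List the nodes of $\mathbf H$ as $H_1,H_2,\dots$. Each statement $X\perp H_i\mid\mathbf BH_1\cdots H_{i-1}$ is a d-separation in $K$ of order at most $k+d$. By contraction, $X\perp\mathbf H\mid\mathbf B$. One more contraction yields

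$$X\perp\mathbf V_{j-1}\setminus\mathbf B\mid\mathbf B.\tag{4}$$

Now let $Y,Z\in\mathbf V_{j-1}$ be non-adjacent in $U$. Since $\mathbf B$ is a clique of $U$, we may assume that $Y\notin\mathbf B$. Then $Y\perp X\mid\mathbf V_j\setminus XY$ by (4), and $Y\perp Z\mid\mathbf V_j\setminus YZ$ by (3). Intersection and decomposition give $Y\perp Z\mid\mathbf V_{j-1}\setminus YZ$. This is (3) for $j-1$.

The induction establishes (4) for every node, so $K$ is an I-map of $P$. ∎

Since $k+d\le3k\sqrt n$ and no test has order above $n-2$, an algorithm of order $\min(3k\sqrt n,n)$ can list all I-maps of in-degree at most $k$. One with the fewest edges is minimal, in the sense that no edge can be removed from it.

## 5 DISCUSSION

For $k\ge5$, Propositions 1 and 2 determine, up to an absolute constant factor, the order needed to find an I-map of in-degree at most $k$ under the intersection property. Accepting a denser structure does not lower this order until the permitted in-degree is linear in $n$. Since a known topological order reduces the requirement to tuples of $2k+1$ variables [Wocjan et al., 2002], the difficulty lies in identifying the ancestral hierarchy, which is the step on which RAI bases its savings.

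The lower bound extends to randomized algorithms if the number of states is unrestricted. For each module, take the product of all the $Q_\alpha$ that select it. The two resulting distributions have the intersection property, have I-maps $G$ and $G'$ respectively, and agree on the tests in Proposition 1(i). No DAG of in-degree at most $n/600$ is an I-map of both. An algorithm confined to these tests and such DAGs therefore fails with probability at least $1/2$ on one of them.

The $Q_\alpha$ contain zero probabilities, but the bound persists for strictly positive distributions when conditional mutual information is thresholded. Fix any positive threshold below the smallest non-zero conditional mutual information of a test in the family. By continuity, a sufficiently small perturbation of the tables makes every $Q_\alpha$ strictly positive, preserves all thresholded answers, and creates no new I-map. We give no quantitative estimate of this threshold.

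The results also separate yes/no testing from search-and-score learning. By the decomposition of the likelihood underlying [Chow and Liu, 1968], if an I-map of in-degree at most $k$ exists, then these I-maps are exactly the DAGs of in-degree at most $k$ that maximize $\sum_X I(X;\mathbf{Pa}(X,K))$. This score is a sum of conditional mutual informations of order at most $k-1$. For $k=5$, their values at orders up to four thus suffice, whereas knowing only which of them vanish requires order $\Theta(\sqrt n)$.

We have not optimized the constants, and the algorithm of Section 4 is an exhaustive search. Whether the lower bound holds for in-degrees two, three and four remains open.
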